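\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Sharpness of $L^2$-convergence rates for PDMPs]{On the sharpness of explicit
$L^2$-convergence rates for piecewise deterministic samplers with non-convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lu and Wang proved explicit $L^2$-convergence rates for randomized Hamiltonian Monte
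Carlo, the zigzag process and the bouncy particle sampler, assuming a Poincar\'e
inequality with constant $m$ and either $\norm{\nabla^2U}\le L$ or
$\norm{\nabla^2U}\le M(1+|\nabla U|)$ with $M\ge1$. We construct non-convex potentials that
attain all six rates up to universal constants. We need $m$ to be at most a small multiple of
$L$ (respectively $M$), the dimension $d$ to be at least a large multiple of $\log(L/m)$
(respectively $\log(M^2/m)$) and, in four of the six cases, the refreshment rate to exceed
an explicit threshold below its optimal value. In this range of $m$ and $d$, the
optimally tuned worst-case rate under the second assumption is therefore of order
$m/(M\sqrt d)$ for the first two samplers and $m/(Md)$ for the third. We also give a target
in dimension $d\asymp(L/m)\log(L/m)$ on which frequent refreshment shortens the warm-start
mixing time of the zigzag process with Gaussian velocities by a factor of order at least
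$\sqrt{d/\log d}$.
\end{abstract}
\maketitle

\section{Introduction}

Samplers built on piecewise deterministic Markov processes (PDMPs) \cite{Da} explore a
distribution with a particle whose velocity jumps at random times. The best known are
randomized Hamiltonian Monte Carlo (RHMC) \cite{BS}, the zigzag process (ZZ) \cite{BFR} and the
bouncy particle sampler (BPS) \cite{BVD}. Lu and Wang \cite{LW} bounded their
$L^2$-convergence rates from below. For non-convex potentials the bounds contain a
``convexity barrier'', which can grow with the dimension and which calls for frequent
refreshment of the velocity. We show that in the worst case these features belong to the
processes themselves, so that no better proof can remove them.

Let $\mu_U\propto e^{-U(x)}\ud x$ be the target on $\RR^d$, let $\kappa$ be the standard
Gaussian law of the velocity, and put $\rho_\infty=\mu_U\otimes\kappa$. Each process
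preserves $\rho_\infty$ and has a generator of the form
\[
 \opL=\opL_0+\gamma(\Pi_v-\id),\qquad \Pi_vf=\int f\ud\kappa(v),
\]
where $\gamma>0$ is the refreshment rate.
\begin{itemize}
\item For RHMC, $\opL_0=v\cdot\nabla_x-\nabla U\cdot\nabla_v$.
\item For ZZ, $\opL_0=v\cdot\nabla_x+\sum_{i=1}^d(v_i\partial_iU)_+(\B_i-\id)$, where $\B_i$
changes the sign of $v_i$.
\item For BPS, $\opL_0=v\cdot\nabla_x+(v\cdot\nabla U)_+(\B-\id)$, where $\B$ reflects $v$ in
the hyperplane $\nabla U(x)^\perp$.
\end{itemize}
With $P_t=e^{t\opL}$, we seek upper bounds on the exact convergence rate
\[
 \nu_*=\nu_*(U,\gamma):=-\lim_{t\to\infty}\frac1t\log\norm{P_t}_{L^2_0\to L^2_0},
\]
where $L^2_0$ consists of the mean-zero functions in $L^2(\rho_\infty)$. Such a bound limits
every estimate $\norm{P_tf}\le Ke^{-\nu t}\norm f$ on $L^2_0$, however large the prefactor $K$.

Other quantitative convergence results for these processes are in \cite{ADNR,EGHLM,LL}. Less
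is known about obstructions. Eberle and L\"orler \cite{EL1} showed that no lift of the
overdamped Langevin diffusion improves its relaxation time by more than a square root. This
matches \cite{LW} for RHMC with convex $U$, but does not detect the convexity barrier.
Scaling limits identify slow observables for Gaussian targets \cite{BKR1,BKR2}, and
\cite{Ch} bounds the cost of PDMP samplers from below for product targets. An obstruction to
entropy decay is given in \cite{MW}. The closest result is due to Lu and Luo
\cite[Theorem B.2]{LL}: on two-dimensional Gaussians with $m=1$ and Hessian bound $L$, ZZ needs
time of order $\sqrt L/\log(eL)$ for every $\gamma$. This matches the optimized ZZ rate of
\cite{LW} up to a logarithm, even among convex potentials. To our knowledge, it was not known
whether the dimension factors in the non-convex rates are necessary, or whether ZZ really
needs $\gamma$ as large as $\sqrt L$. That choice is described as technical in \cite{LW2}, and
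$\gamma=0$ is common in practice.

\subsection*{Notations}
The letters $c,C$ denote positive universal constants that may change from line to line, and
$a\asymp b$ means $ca\le b\le Ca$. For functions, $\norm\cdot$, $\ip\cdot\cdot$ and $\Var$
refer to $L^2(\rho_\infty)$, $\norm\cdot_1$ is the $L^1(\rho_\infty)$ norm, and $\norm\cdot_v$ is
the $L^2(\kappa)$ norm at a fixed position. For matrices, $\norm\cdot$ is the operator norm.
Cutoff functions are smooth and take values in $[0,1]$.

\subsection{Assumptions and Main Results}
We work under the hypotheses of \cite{LW}.

\begin{assumption}\label{a:poincare}
The measure $\mu_U$ has Poincar\'e constant $m>0$, meaning that
$m\Var_{\mu_U}f\le\int|\nabla f|^2\ud\mu_U$ on $H^1(\mu_U)$, and $H^1(\mu_U)$ embeds compactly in
$L^2(\mu_U)$.
\end{assumption}

\begin{assumption}\label{a:hessian}
The potential is $C^2$ and satisfies one of the following conditions, which determines the
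convexity barrier $R$:
\begin{itemize}
\item[(a)] $\norm{\nabla^2U}\le L$ on $\RR^d$, and $R=\sqrt L$;
\item[(b)] $\norm{\nabla^2U}\le M(1+|\nabla U|)$ on $\RR^d$ with $M\ge1$, and $R=M\sqrt d$.
\end{itemize}
\end{assumption}

Condition (b) is the usual growth condition of hypocoercivity theory \cite{Vi}. Under these
assumptions and for $m\le R^2$, \cite[Theorem 1]{LW} gives
$\norm{P_tf}\le Ce^{-c\bar\nu(\gamma)t}\norm f$ on $L^2_0$, where
\begin{equation}\label{e:LW}
 \bar\nu(\gamma)=\frac{m\gamma}{(R+\gamma)^2}\ \text{ for RHMC and ZZ},\qquad
 \bar\nu(\gamma)=\frac{m\gamma}{(R\sqrt d+\gamma)^2}\ \text{ for BPS}.
\end{equation}
Thus $\nu_*\ge c\bar\nu(\gamma)$. Our first two theorems reverse this inequality. In them
$C_0$ is a sufficiently large universal constant, and
\[
 \gamma_0:=R\sqrt{\frac{\log(dR^2/m)}{d}} .
\]

\begin{theorem}\label{t:L}
Let $L\ge C_0m$ and $d\ge C_0\log(L/m)$. Among the smooth potentials on $\RR^d$ satisfying
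Assumptions \ref{a:poincare} and \ref{a:hessian}(a),
\begin{itemize}
\item[(i)] there is one for which RHMC and BPS have $\nu_*\le C\bar\nu(\gamma)$ for all $\gamma>0$;
\item[(ii)] there is one for which ZZ has $\nu_*\le C\bar\nu(\gamma+\gamma_0)$ for all $\gamma>0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:M}
Let $M\ge\max\{1,C_0m\}$ and $d\ge C_0\log(M^2/m)$. Among the smooth potentials on $\RR^d$
satisfying Assumptions \ref{a:poincare} and \ref{a:hessian}(b),
\begin{itemize}
\item[(i)] there is one for which RHMC and BPS have $\nu_*\le C\bar\nu(\gamma)$ for all
$\gamma\ge Me^{-cd}$, and $\nu_*\le m/(Md)$ for all smaller $\gamma$;
\item[(ii)] there is one for which ZZ has $\nu_*\le C\bar\nu(\gamma+\gamma_0)$ for all $\gamma>0$.
\end{itemize}
\end{theorem}

In both parts (ii) we get $\nu_*\asymp\bar\nu(\gamma)$ for $\gamma\ge\gamma_0$. Under (a),
$\gamma_0\to0$ as $d\to\infty$. Hence, for $L\ge C_0m$, \eqref{e:LW} is the best
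dimension-free rate for ZZ at \emph{every} refreshment rate. The examples do not depend on
$\gamma$, so tuning $\gamma$ to the target cannot beat Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|cc}
 & rate under (a) & attained at $\gamma$ & rate under (b) & attained at $\gamma$\\ \hline\hline
RHMC & $m/\sqrt L$ & $\sqrt L$ & $m/(M\sqrt d)$ & $M\sqrt d$\\
ZZ & $m/\sqrt L$ & $\sqrt L$ & $m/(M\sqrt d)$ & $M\sqrt d$\\
BPS & $m/\sqrt{dL}$ & $\sqrt{dL}$ & $m/(Md)$ & $Md$
\end{tabular}
\medskip
\caption{The common order of $\sup_\gamma\inf_U\nu_*$ and $\inf_U\sup_\gamma\nu_*$ in the
parameter ranges of Theorems \ref{t:L} and \ref{t:M}. The lower bounds are from \cite{LW}.}
\label{tab}
\end{table}

In Theorems \ref{t:L}(ii) and \ref{t:M} the slow region has small mass. The next result shows
that ZZ can need refreshment in the bulk of the distribution too.

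\begin{theorem}\label{t:bulk}
Let $L\ge C_0m$ and $d\ge(L/m)\log(L/m)$. There are a smooth potential satisfying Assumptions
\ref{a:poincare} and \ref{a:hessian}(a), and a set $A\subset\RR^d$ with
$\frac13\le\mu_U(A)\le\frac23$, such that for all $\gamma\ge0$ and $t\ge0$ the stationary
zigzag process satisfies
\[
 \mathbb P(X_t\notin A\mid X_0\in A)\le C\,\frac mL\,\bigl(1+(\gamma+\sqrt m)\,t\bigr).
\]
This also holds when $\kappa$ is the uniform law on $\{-1,1\}^d$.
\end{theorem}

Start ZZ from $\rho_\infty$ conditioned on $x\in A$. For every $\gamma\le\sqrt m$, the total
variation distance to equilibrium stays above $1/4$ until time $cL/m^{3/2}$. With Gaussian
velocities and $\gamma=\sqrt L$, it is below $1/4$ at time $C\sqrt L/m$ by \eqref{e:LW}. In the
smallest dimension allowed, the ratio of these times is of order $\sqrt{d/\log d}$. This
compares process times, not computational costs.

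We do not determine the worst-case rate outside the stated ranges of $m$ and $d$, or at fixed
$d$ below the stated thresholds for $\gamma$. We make no claim about convex potentials.

\smallskip
The examples use entropic barriers. For a radial potential $W$ on $\RR^k$, the law of the
radius has effective potential $W(r)-(k-1)\log r$. This can have two wells near $r=1$ while
$W$ itself increases with slope of order $k$. The large slope has two effects. It lets (b)
accommodate a Hessian of order $k$. It also gives the two wells very different energies, so
that Hamiltonian motion rarely carries a particle from one to the other. For BPS the role of
the energy is played by the distance from the origin to the line of flight, whose
conservation for isotropic Gaussians was noted in \cite{BVD}. For ZZ we place $W$ on $k$
normalized sums of many coordinates. Together the flips reproduce the Hamiltonian force on
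these sums, while each single coordinate flips rarely, so the energy is nearly conserved. This
is a zigzag analogue of the Hamiltonian limit of BPS found in \cite{DPBD}.

\section{Proofs}

We use three standard facts. First, $P_t^*=JP_tJ$, where $Jf(x,v)=f(x,-v)$; see \cite{AL}. Second,
as in the energy estimate of \cite{LW},
\begin{equation}\label{e:diss}
 -\ip f{\opL f}\ge\gamma\norm{f-\Pi_vf}^2
\end{equation}
on the domain of $\opL$, with equality for RHMC. Third, by Dynkin's formula \cite{Da}, a bounded
function that is $C^1$ along the deterministic flow lies in this domain if the pointwise
expression $\opL f$ is in $L^2(\rho_\infty)$. Note that
\begin{equation}\label{e:trivial}
 \nu_*\le\gamma .
\end{equation}
For RHMC this follows from equality in \eqref{e:diss}. For ZZ and BPS, bounded mean-zero
functions of $|v|$ are eigenfunctions with eigenvalue $-\gamma$.

We begin by bounding $\nu_*$ through a single test function. Test functions give lower bounds
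on relaxation times in \cite{EL2}, and \cite{YWZ} relates the relaxation time of Langevin
dynamics to asymptotic variances. To reach the asymptotic rate we use the indefinite form
$\ip f{Jf}$, a device familiar from \cite{HHS,AL}.

\begin{theorem}\label{t:test}
For each of the three processes, and each non-constant $F$ in the domain of $\opL$ with
$0\le F\le1$ and $JF=F$,
\[
 \nu_*\le\frac{48}{\Var F}\min\Bigl\{\norm{\opL F}_1,\ \frac{\norm{\opL F}^2}{\gamma}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Assume $\nu_*>0$. Write $u^+$ and $u^-$ for the even and odd parts of $u$ in $v$. For
$0\le\lambda\le\nu_*/2$ the resolvent $(-\opL-\lambda)^{-1}$ is bounded on $L_0^2$ and norm
continuous in $\lambda$. Its compression $G_\lambda$ to the even functions is self-adjoint, because
$\opL^*=J\opL J$. If $h\in L_0^2$ is even and $u=(-\opL-\lambda)^{-1}h$, then $u^+=G_\lambda h$, and
\eqref{e:diss} gives $\gamma\norm{u^-}^2\le\ip uh+\lambda\norm u^2$. Since $\lambda\le\gamma/2$,
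\begin{equation}\label{e:cone}
 \tfrac\gamma2\norm{u^-}^2\le\ip{G_\lambda h}{(1+\lambda G_\lambda)h}.
\end{equation}
So $G_0\ge0$, and the spectrum of $G_\lambda$ never meets $(-2/\nu_*,0)$. By continuity,
$G_\lambda\ge0$ on the whole range of $\lambda$.

Now fix $\lambda=\nu_*/2$. Let $\bar F=F-\int F\ud\rho_\infty$ and $f=(-\opL)^{-1}\bar F$, and take
$h=(1+\lambda G_\lambda)^{-1}f^+$ above. Then $\norm{u^+}\le\norm{f^+}/\lambda$, and
\eqref{e:cone} gives $\norm{u^-}\le\norm{f^+}/\lambda$. As $-\opL u=f^++\lambda u^-$, the identity
$\ip{\opL u}{Jf}=\ip u{J\opL f}$ reads
\[
 \norm{f^+}^2-\lambda\ip{u^-}{f^-}=\ip{u^+}{\bar F}.
\]
Hence $\norm{f^+}\le\norm{f^-}+\norm{\bar F}/\lambda$. By \eqref{e:diss},
$2\lambda\norm{f^-}^2\le\norm{f^+}\norm{\bar F}$, so
$\norm{f^-}\le\frac12\norm{f^+}+\norm{\bar F}/(4\lambda)$. These two bounds give
$\norm f\le3\norm{\bar F}/\lambda$. For every $\tau>0$ it follows that
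\begin{equation}\label{e:auto}
 \int_0^\tau\ip{\bar F}{P_t\bar F}\ud t=\ip{\bar F}{f-P_\tau f}\le\frac{12}{\nu_*}\Var F .
\end{equation}

On the other hand, $|P_s^*\bar F|\le1$, and so
\begin{equation}\label{e:flux}
 \ip{\bar F}{\bar F-P_t\bar F}=-\int_0^t\ip{P_s^*\bar F}{\opL F}\ud s\le t\norm{\opL F}_1 .
\end{equation}
Moreover $\Pi_v\opL F=0$, since $\ip\psi{\opL F}=-\ip{v\cdot\nabla\psi}F=0$ for
$\psi=\psi(x)\in C_c^\infty$. By \eqref{e:diss},
$\int_0^\infty\norm{(\id-\Pi_v)P_s^*\bar F}^2\ud s\le\norm{\bar F}^2/(2\gamma)$. The left side of
\eqref{e:flux} is therefore also at most $\sqrt{t/(2\gamma)}\,\norm{\opL F}\norm{\bar F}$. Thus
$\ip{\bar F}{P_t\bar F}\ge\frac12\Var F$ up to time
$\tau=\Var F/(2\min\{\norm{\opL F}_1,\norm{\opL F}^2/\gamma\})$, and \eqref{e:auto} gives
$\nu_*\le24/\tau$.
\end{proof}

We next build the potentials at unit scale. They depend on a number $N$ and an integer $k$ with
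\begin{equation}\label{e:adm}
 N\ge C_1,\qquad k\ge C_1\log N .
\end{equation}
Let $c_1$ be the universal constant of Lemma \ref{l:point} below, whose proof is uniform in
$\eps\le1/50$, and set
\[
 \eps=\min\{c_1,1/50\},\qquad a=\sqrt{\eps^{-1}\log N},\qquad\delta=k/N .
\]
The universal constant $C_1$ is chosen large after all the constants in the lemmas. In
particular $2\le a\le\sqrt k/16$, $\delta\le k/100$ and $\eps\sqrt k\ge8$. For $q\in\RR^k$ write
\[
 r=|q|,\qquad\xi=\sqrt k\,(r-1),\qquad A=\{r<1\},\qquad\Theta=\exp(-c_1\min\{\xi^2,k\}).
\]

Fix a smooth convex function $\varsigma$ with $\varsigma(s)=2s_+$ for $|s|\ge1$. Define $w$ by $w(0)=0$ and
$w'(\xi)=-\eps\xi-\eps\varsigma(-\xi-a)$. Then $|w''|\le\eps$, $|w'|\le\eps|\xi|$ and
$|w|\le\eps\xi^2/2$. The function $w$ is even near $0$, increases on $[-2a,0]$, and has
$w'=-\eps\dist(\xi,[-2a,0])$ elsewhere. Up to an error bounded by $C$,
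\begin{equation}\label{e:w}
 w(\xi)=-\tfrac\eps2\xi^2\ \text{ for }\xi\ge-a,\qquad
 w(\xi)=\tfrac\eps2(\xi+2a)^2-\log N\ \text{ for }\xi\le-a .
\end{equation}
Let $\chi$ be a cutoff equal to $1$ on $[\frac14,3]$ and supported in $[\frac18,4]$. Define $W$ by
$W(1)=0$ and
\[
 W'(r)=\chi(r)\Bigl(\frac{k-1}r+\sqrt k\,\tilde w'(\xi)\Bigr)+(1-\chi(r))\,\omega r ,
\]
in two versions:
\begin{itemize}
\item the \emph{double well}, with $\tilde w(\xi)=w(-|\xi|)$ and $\omega=k-1$;
\item the \emph{trap}, with $\tilde w=w$, $\omega=k-1$ for $r<1$ and $\omega=\delta$ for $r\ge1$.
\end{itemize}
In both, $W(|q|)$ is smooth on $\RR^k$. From $\sqrt k|\tilde w'|\le\eps k|r-1|$ we get
\begin{equation}\label{e:W}
 \norm{\nabla^2W}\le Ck,\qquad0\le W'\le Ckr,\qquad W'\ge k/4\ \text{ on }[\tfrac14,3].
\end{equation}
The effective potential $\Psi(r)=W(r)-(k-1)\log r$ equals $\tilde w(\xi)$ on $[\frac14,3]$, and
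\begin{equation}\label{e:Psi}
 \Psi'\le-\tfrac{\eps k}4\ \text{ on }(0,\tfrac12],\qquad
 \begin{cases}\Psi'\ge\eps k/4\ \text{ on }[2,\infty)&\text{for the double well,}\\
 \Psi'\le-\eps k/4\ \text{ on }[2,5]&\text{for the trap.}\end{cases}
\end{equation}
For $r\le2$ we have $\xi^2\le k$ and $\Psi\ge-\eps\xi^2/2$, so $\Theta e^{-\Psi}\le e^{-c_1\xi^2/2}$.
Also $\Psi\ge w(-\sqrt k/4)\ge\eps k/256-C$ for $r\le\frac34$. With \eqref{e:w} this yields
\begin{gather}
 \int_{r<1}e^{-\Psi}\ud\xi\asymp N,\qquad\int_{r\le2}\Theta e^{-\Psi}\ud\xi\le C,\label{e:mass}\\
 \int_{r\le3/4}e^{-\Psi}\ud\xi+\int_{3/2\le r\le2}\Theta e^{-\Psi}\ud\xi\le Ce^{-ck}.\label{e:tail}
\end{gather}
For the double well, $\Psi$ is symmetric about $1$ on $[\frac34,\frac54]$, and in the same way
\begin{equation}\label{e:tail2}
 \int_{r\ge5/4}r^2e^{-\Psi}\ud\xi\le Ce^{-ck}.
\end{equation}

The Poincar\'e constants will come from the following Hardy inequality.

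\begin{lemma}\label{l:hardy}
If $\Phi'\le\max\{w',-1\}$ on an interval with finite right endpoint $\xi_*$, then on that interval
$\int(f-f(\xi_*))^2e^{-\Phi}\ud\xi\le CN\int f'^2e^{-\Phi}\ud\xi$.
\end{lemma}

\begin{proof}
Let $\bar w'=\max\{w',-1\}$ and $\bar w(0)=0$. By Muckenhoupt's criterion \cite{Mu}, the best
constant is at most
\[
 4\sup_\xi\iint_{\xi_1<\xi<\xi_2}e^{\Phi(\xi_2)-\Phi(\xi_1)}\le4\sup_\xi I_-(\xi)I_+(\xi),\qquad
 I_-=\int_{-\infty}^\xi e^{-\bar w},\quad I_+=\int_\xi^\infty e^{\bar w}.
\]
On $[-2a,0]$ we have $\bar w=w$, and elsewhere $\bar w'=-\min\{1,\eps\dist(\xi,[-2a,0])\}$. We now
use \eqref{e:w}. For $\xi\le-2a$, we have $I_-\le Ce^{-\bar w(\xi)}\le CN$ and
$I_+\le Ce^{\bar w(\xi)}+C$. For $-2a\le\xi\le0$, we have $I_-\le CN$ and $I_+\le C$. For $\xi\ge0$, we have
$I_-\le CN+Ce^{-\bar w(\xi)}$ and $I_+\le Ce^{\bar w(\xi)}\le C$. In each case $I_-I_+\le CN$.
\end{proof}

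We also use an observation of Bobkov \cite{Bo2}. If a rotation-invariant law on $\RR^k$ has a
radial marginal with Poincar\'e constant $m_0$, then
\begin{equation}\label{e:bobkov}
 \Var f\le\Bigl(\frac1{m_0}+\frac{\mathbb Er^2}{k-1}\Bigr)\mathbb E|\nabla f|^2
\end{equation}
under that law. This follows by conditioning on the direction and using the Poincar\'e
inequality on the sphere.

From now on $Q:\RR^d\to\RR^k$ is a matrix with orthonormal rows. We put $q=Qx$ and $p=Qv$, and
let $y$ be the component of $x$ in $\ker Q$.

\begin{lemma}\label{l:well}
Let $W$ be the double well, and let
\begin{equation}\label{e:Uwell}
 U(x)=W(r)+\tfrac\delta2|y|^2 .
\end{equation}
Then $\norm{\nabla^2U}\le Ck$, $\mu_U$ has Poincar\'e constant $c\delta$, and $\frac13\le\mu_U(A)\le\frac23$.
\end{lemma}

\begin{proof}
The first claim is \eqref{e:W}. The last claim and $\mathbb Er^2\le C$ follow from
\eqref{e:mass}--\eqref{e:tail2} and symmetry. By \eqref{e:Psi}, Lemma \ref{l:hardy} applies on
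$\xi\le0$ and, after reflection, on $\xi\ge0$. So the law of $r$ has Poincar\'e constant $ck/N$.
Now use \eqref{e:bobkov} and tensorization.
\end{proof}

The trap can be inserted into a remote part of another distribution without spoiling its
Poincar\'e constant. Call $(U_0,\sigma,V)$ a \emph{base} if the following hold.
\begin{itemize}
\item $U_0$ is a smooth potential on $\ker Q$ with Poincar\'e constant $c\delta$.
\item $\sigma$ is a continuous map from $\ker Q$ to $\RR$ or $\RR^2$. Near $\{|\sigma|\le2\}$ it is
smooth, with first and second derivatives bounded by $C$.
\item $V$ is smooth on the closed ball of radius $2$, with $V(0)=0$ and
$|\nabla V|+\norm{\nabla^2V}\le Ck$. On this ball, the density of $\sigma$ under $\mu_{U_0}$ is
within a factor $2$ of a multiple of $e^{-V}$.
\end{itemize}
Let $W$ be the trap. Let $\phi(r)=W(r)-\frac\delta2r^2-\text{const}$, with the constant chosen so that
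$\phi=0$ for $r\ge4$; then $|\phi|\le Ck$. Let $\eta$ be a cutoff equal to $1$ on the unit ball and
supported in the ball of radius $2$. Let $\theta$ be a cutoff equal to $1$ on $[\frac12,2]$ and
supported in $[\frac14,3]$. Put
\[
 D(\sigma)=\eta(\sigma/s_0)\bigl(V(\sigma)-\tfrac k2|\sigma|^2\bigr).
\]
Since $|D|\le Cks_0$, we can fix a universal $s_0\le\frac12$ with
$\sup|D|\sup|\theta'|\le\eps k/8$. Define
\begin{equation}\label{e:Utrap}
 U(x)=U_0(y)+\tfrac\delta2r^2+H,\qquad H=\eta(\sigma)\phi(r)-D(\sigma)\theta(r).
\end{equation}
The perturbation $H$ is supported in $\{r\le4,\,|\sigma|\le2\}$, and by \eqref{e:W}
\begin{equation}\label{e:H}
 |\nabla H|+\norm{\nabla^2H}\le Ck,\qquad
 \partial_rU\ge k/8\ \text{ on }\{\tfrac14\le r\le3,\ |\sigma|\le1\}.
\end{equation}
Moreover,
\begin{equation}\label{e:window}
 U=W(r)+U_0(y)-V(\sigma)+\tfrac k2|\sigma|^2+\text{const}\quad\text{on}\quad
 \Omega:=\{\tfrac12\le r\le2,\ |\sigma|\le s_0\}.
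\end{equation}

\begin{lemma}\label{l:trap}
For the potential \eqref{e:Utrap}, $\mu_U$ has Poincar\'e constant $c\delta$, and $\mu_U(r\le4)\le\frac12$.
\end{lemma}

\begin{proof}
Fix $y$ and the direction of $q$. The radial weight is $e^{-\Psi_y}$, with
\[
 \Psi_y'=\eta\Psi'+(1-\eta)\Bigl(\delta r-\frac{k-1}r\Bigr)-D\theta' .
\]
On $[\frac12,2]$ we have $\theta'=0$ and $\delta r\le W'$, so $\Psi_y'\le\Psi'=\sqrt k\,w'$. On the
rest of $(0,5]$ we have $\Psi_y'\le-\eps k/8$ by \eqref{e:Psi}. Lemma \ref{l:hardy} gives
\[
 \int_0^4(f-f(4))^2e^{-\Psi_y}\ud r\le\frac C\delta\int_0^4(\partial_rf)^2e^{-\Psi_y}\ud r .
\]
The same bounds show that $\Psi_y(r)-\Psi_y(4)$ is at least $\eps k(4-r)/8$ on $[2,4]$, and at
least $\eps k/4-\log N-C\ge\eps k/8$ on $(0,2]$. Hence
$\int_0^4e^{-\Psi_y}\ud r\le Ck^{-1}e^{-\Psi_y(4)}$. As $e^{-\Psi_y}$ increases on $[4,5]$, this
proves the second claim. It also gives
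\[
 f(4)^2\int_0^4e^{-\Psi_y}\ud r\le C\int_4^{4+1/k}\bigl(f^2+k^{-2}(\partial_rf)^2\bigr)e^{-\Psi_y}\ud r .
\]
Integrating over the remaining variables,
\begin{equation}\label{e:outer}
 \int f^2\ud\mu_U\le\frac C\delta\int|\nabla f|^2\ud\mu_U+C\int_{r\ge4}f^2\ud\mu_U .
\end{equation}
Conditioned on $r\ge4$, the measure $\mu_U$ is the product of $\mu_{U_0}$ and of the Gaussian
$e^{-\delta r^2/2}$ conditioned on $r\ge4$. The second factor has a $\delta$-strongly log-concave
radial law and $\mathbb Er^2\le Ck/\delta$. By \eqref{e:bobkov}, the product has Poincar\'e constant
$c\delta$. Apply \eqref{e:outer} after subtracting from $f$ its mean over $\{r\ge4\}$.
\end{proof}

We turn to the test functions. Fix a cutoff $g$ equal to $1$ on $(-\infty,-1]$ and to $0$ on
$[1,\infty)$. Define the following functions, all even in $v$:
\begin{gather*}
 F_0=g(\xi),\qquad F_1=g(Z),\qquad F_2=g\bigl(\sqrt k\,(b-1)\bigr),\\
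 Z=\frac{W(r)+\frac12|p|^2-\frac k2}{\sqrt k},\qquad b=\frac{|q\wedge p|}{|v|}.
\end{gather*}
We use $F_2$ only when $d\le k+1$. For ZZ we always assume $d\ge2k$ and choose $Q$ as follows. Take
disjoint blocks $I_1,\dots,I_k\subset\{1,\dots,d\}$ of size $n=\lfloor d/(2k)\rfloor$, and set
\begin{equation}\label{e:blocks}
 (Qx)_j=\frac1{\sqrt n}\sum_{i\in I_j}x_i,\qquad I=\bigcup_jI_j,\qquad
 \nabla_IU=(\partial_iU)_{i\in I}.
\end{equation}
Then $d/4\le nk\le d/2$. The next lemma contains all the process-specific computations, and
we postpone its proof.

\begin{lemma}\label{l:point}
There is a universal $c_1>0$ such that $\kappa(F_j\ne\one_A)\le C\Theta^4$ at every $x$, for
$j=0,1,2$. At every $x$ with $Q\nabla U(x)=\nabla W(q)$,
\begin{align*}
 \norm{\opL F_0}_v&\le C\sqrt k\,\Theta&&\text{for all three processes,}\\
 \norm{\opL F_1}_v&\le C\gamma\,\Theta&&\text{for RHMC,}\\
 \norm{\opL F_1}_v&\le C\bigl(\gamma+d^{-1/2}|\nabla_IU|\bigr)\Theta&&\text{for ZZ,}\\
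 \norm{\opL F_2}_v&\le C\gamma k^{-1/2}\,r\,\Theta&&\text{for BPS.}
\end{align*}
For ZZ the statements on $F_1$ also hold when $\gamma=0$, and when $\kappa$ is uniform on $\{-1,1\}^d$.
\end{lemma}

For the potential \eqref{e:Uwell} we put $\Omega=\RR^d$. For both potentials, then,
$Q\nabla U=\nabla W$ on $\Omega$, and $q$ and $y$ are independent under $\mu_U(\cdot\mid\Omega)$.

\begin{lemma}\label{l:rate}
Let $U$ be given by \eqref{e:Uwell} or \eqref{e:Utrap}, and let $F$ be one of the $F_j$. Suppose that
$\norm{\opL F}_v\le\Gamma(y)(1+r)\Theta$ on $\Omega$, where $\Gamma^2$ has mean at most $\beta^2$ under
$\mu_U(\cdot\mid\Omega)$. In the case \eqref{e:Utrap} suppose also that $\beta\ge e^{-c_*k}$, for a
suitable universal $c_*>0$. Then
\[
 \nu_*\le\frac CN\min\{\beta,\beta^2/\gamma\}.
\]
\end{lemma}

\begin{proof}
For \eqref{e:Uwell}, the density of $\xi$ is comparable to $N^{-1}e^{-\Psi}$. By \eqref{e:mass} and
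\eqref{e:tail2},
\begin{equation}\label{e:norms}
 \norm{\opL F}_1\le\frac{C\beta}N,\qquad\norm{\opL F}^2\le\frac{C\beta^2}N,\qquad
 \norm{F-\one_A}^2\le\frac CN .
\end{equation}
The last bound gives $\Var F\ge c$, and Theorem \ref{t:test} applies.

For \eqref{e:Utrap} we use $\varphi F$, where $\varphi=\theta_1(r)\eta(2\sigma/s_0)$ and $\theta_1$ is a
cutoff equal to $1$ on $[\frac34,\frac32]$ and supported in $[\frac12,2]$. This function is supported in
$\Omega$, so $\Var(\varphi F)\ge\frac12\norm{\varphi F}^2$ by Lemma \ref{l:trap}. The ratios of
$\norm{\opL(\varphi F)}_1$ and $\norm{\opL(\varphi F)}^2$ to $\norm{\varphi F}^2$ may be computed with any
multiple of $\mu_U|_\Omega$. Choose the multiple $\hat\mu$ whose $\xi$-marginal is $N^{-1}e^{-\Psi}\ud\xi$.
Then \eqref{e:norms} holds for $\hat\mu\otimes\kappa$.

By \eqref{e:window}, the conditional density of $\sigma$ is comparable to the centered Gaussian
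density with covariance $k^{-1}\id$ on $\{|\sigma|\le s_0\}$. So $\{|\sigma|\ge s_0/2\}$ has
conditional probability at most $Ce^{-ks_0^2/8}\le Ce^{-ck}/N$. With \eqref{e:mass} and \eqref{e:tail},
\[
 \hat\mu(A\cap\{\varphi=1\})\ge c,\qquad
 \int_{\{\nabla\varphi\ne0\}}(\one_A+\Theta)\ud\hat\mu\le\frac{Ce^{-ck}}N .
\]
The first bound and \eqref{e:norms} give $\int(\varphi F)^2\ud\hat\mu\ud\kappa\ge c$. Finally,
$\opL(\varphi F)=\varphi\opL F+F\,v\cdot\nabla\varphi$, where $|\nabla\varphi|\le C$ and
$\norm{F\,v\cdot\nabla\varphi}_v\le C|\nabla\varphi|(\one_A+\Theta)$ by Lemma \ref{l:point} and
H\"older's inequality. The extra term adds at most $Ce^{-ck}/N$ to the first two bounds in
\eqref{e:norms}. This is absorbed if $c_*$ is small, and Theorem \ref{t:test} concludes the proof.
\end{proof}

Taking $F=F_0$, we obtain for both potentials and all three processes
\begin{equation}\label{e:F0}
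 \nu_*\le\frac CN\min\{\sqrt k,\,k/\gamma\}.
\end{equation}

It remains to fix the scale. The potential $U^\Lambda(x)=U(\Lambda x)$ satisfies
$\nu_*(U^\Lambda,\Lambda\gamma)=\Lambda\nu_*(U,\gamma)$. Each example below has Poincar\'e constant
$c_2\delta$ and satisfies one of
\begin{equation}\label{e:unit}
 \text{(a$'$)}\ \ \norm{\nabla^2U}\le C_2k,\qquad\qquad
 \text{(b$'$)}\ \ \norm{\nabla^2U}\le C_2\bigl(\delta+\sqrt{k/d}\,|\nabla U|\bigr),
\end{equation}
with universal $c_2$ and $C_2\ge1$. Take $\Lambda^2=L/(C_2k)$ in case (a$'$), and
$\Lambda=M\sqrt{d/k}/C_2$ in case (b$'$). In both cases take $N=c_2\Lambda^2k/m$, which is a universal
multiple of $R^2/m$. Then $U^\Lambda$ has Poincar\'e constant $m$. It satisfies Assumption
\ref{a:hessian}(a) or (b) respectively, the latter because $C_2\Lambda^2\delta=C_2m/c_2\le M$. In every
example $|\nabla U|\to\infty$ at infinity. Hence $|\nabla U|^2-2\Delta U\to\infty$, which gives the
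compact embedding.

Since $m\asymp\Lambda^2\delta$ and $R\asymp\Lambda\sqrt k$, it suffices to prove the theorems at unit
scale, with $\delta$ in place of $m$ and $\sqrt k$ in place of $R$. There
\begin{equation}\label{e:unitrate}
 \bar\nu(\gamma)\asymp\frac1N\min\Bigl\{\gamma,\frac k\gamma\Bigr\}\ \text{ for RHMC and ZZ},\qquad
 \bar\nu(\gamma)\asymp\frac1N\min\Bigl\{\frac\gamma d,\frac k\gamma\Bigr\}\ \text{ for BPS}.
\end{equation}
A large $C_0$ makes $N$ as large, and $\log(dN)/d$ as small, as we wish. This guarantees
\eqref{e:adm} in all cases below, and $d\ge2k$ for ZZ.

\begin{proof}[Proof of Theorem \ref{t:L}]
(i) Take $k=d$ and the potential \eqref{e:Uwell}. Lemma \ref{l:rate} applies with
$\beta=C\gamma$ for RHMC and $\beta=C\gamma/\sqrt k$ for BPS. It gives $\nu_*\le C\gamma/N$ and
$\nu_*\le C\gamma/(kN)$ respectively. Combine these with \eqref{e:F0} and \eqref{e:unitrate}.

(ii) Take $k=\lceil C_1\log(dN)\rceil$ and $Q$ as in \eqref{e:blocks}, so that
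$\gamma_0\asymp k/\sqrt d$ at unit scale. We need a base with a region where $|\nabla U_0|$ is of order
$k$, however large $d$ is. We find it far along a narrow cone. Write $y=(s,z)\in\RR\times\RR^{d-k-1}$
in orthonormal coordinates, and let
\[
 K_j=\{(s,z):|z|\le s/j,\ s\le j^3\},\qquad U_0=ks+h_j,\qquad\sigma=s-j^2,\qquad V=k\sigma .
\]
Here $h_j$ is the convolution of $\frac k2\dist(\cdot,K_j)^2$ with a radial mollifier of radius $1/j$.
It is convex, with $\norm{\nabla^2h_j}\le k$ and $h_j\ge\frac k2\dist(\cdot,K_j)^2$. We check that this
is a base for large $j$, with $d$ and $k$ fixed.

As $j\to\infty$, $U_0$ converges pointwise to $ks+\frac k2(\min\{s,0\}^2+|z|^2)$. Also $e^{-U_0}$ is
dominated by the integrable function $\exp(-ks-\frac k2\dist(y,\{|z|\le s\})^2)$. So $\mu_{U_0}$
converges in total variation to a product of log-concave laws on $\RR$, each of variance at most $C/k$.
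We use two known results. A log-concave law on $\RR$ has a Poincar\'e constant equal to $c$ divided by
its variance \cite{Bo1}. Two log-concave laws on a Euclidean space at total variation distance at most
$1/2$ have optimal Poincar\'e constants within a universal factor \cite[Section 5]{Mi}. Hence $\mu_{U_0}$ has
Poincar\'e constant $ck\ge c\delta$ for large $j$.

For $|\sigma|\le2$ and large $j$, $h_j$ vanishes on $|z|\le j-1$, and
\[
 h_j\ge\tfrac k8(|z|-j-1)_+^2,\qquad|\nabla h_j|\le k(|z|-j+2)_+ .
\]
Divide by the volume of $\{|z|\le j\}$ and let $j\to\infty$. Uniformly in $|\sigma|\le2$, the integral
$\int e^{-h_j}\ud z$ then tends to $1$, and $\int|\nabla h_j|^2e^{-h_j}\ud z$ tends to $0$. For large $j$ we
thus have a base, and the conditional mean of $|\nabla h_j|^2$ given such a $\sigma$ is at most $1$.

The potential \eqref{e:Utrap} satisfies (a$'$) by \eqref{e:H}. On $\Omega$ we have
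$|\nabla U|\le Ck+|\nabla h_j|$. Lemma \ref{l:rate} applies to $F_1$ with $\beta=C(\gamma+k/\sqrt d)$,
which exceeds $e^{-c_*k}$ by the choice of $k$. With \eqref{e:F0} and $\gamma_0\le C\sqrt k$,
\begin{equation}\label{e:ZZ}
 \nu_*\le\frac CN\min\Bigl\{\gamma+\gamma_0,\ \sqrt k,\ \frac k\gamma\Bigr\}\le C\bar\nu(\gamma+\gamma_0).
\end{equation}
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:M}]
(i) The double well violates (b$'$) at the origin, where the gradient vanishes. We avoid this
by placing the trap on a steep slope. Take $k=d-1$ and $y=\sigma=s\in\RR$, and let
\[
 U_0(s)=\delta\cosh(s+s_*),\qquad V=U_0-U_0(0),\qquad
 \delta\sinh(s_*-2)=k+\sup|\eta'|\sup|\phi| ,
\]
where the last equation defines $s_*$. We have $U_0''\ge\delta$ everywhere and $0<U_0'\le U_0''\le Ck$ on
$[-2,2]$. So this is a base. Let $U$ be given by \eqref{e:Utrap}.

For $|s|>2$ we have $\norm{\nabla^2U}=U_0''\le\delta+|\nabla U|$. For $|s|\le2$ we have
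$\norm{\nabla^2U}\le Ck$, and we claim that $|\nabla U|\ge k/8$. On $\{\frac14\le r\le3,\,|s|\le1\}$ this is
\eqref{e:H}. Off that set $D\theta$ vanishes, so $\partial_sU=U_0'+\eta'\phi\ge k$. This proves (b$'$).

Suppose $\gamma\ge Me^{-c_*d/4}$ at the original scale. At unit scale $\gamma\ge\frac12e^{-c_*k/2}$, so
Lemma \ref{l:rate} allows $\beta=C\gamma$ and $\beta=C\gamma/\sqrt k$. We conclude as in Theorem
\ref{t:L}(i). For smaller $\gamma$, \eqref{e:trivial} gives $\nu_*\le Me^{-c_*d/4}\le m/(Md)$, because $C_0$
is large.

(ii) We insert a second trap inside the first. The first one supplies a large gradient in
coordinates that the test function $F_1$ does not involve. Take $k$ and $Q$ as in Theorem \ref{t:L}(ii),
and put
\[
 k_1=d-nk-1\asymp d,\qquad\ell=\sqrt{k/k_1}\asymp\sqrt{k/d}.
\]
We may assume that $\ell$ is below any given universal constant. Let $U_1$ be the potential on
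$\RR^{k_1}\times\RR$ built in part (i), with parameters $k_1$ and $N$. Write $y=(y',z,s)$, where $y'$ is the part
of $y$ supported in $I$, and $(z,s)\in\RR^{k_1}\times\RR$ are the coordinates outside $I$. Define
\[
 U_0=\tfrac\delta2|y'|^2+U_1(\ell z,\ell s),\qquad\sigma=(|z|-\ell^{-1},s),\qquad
 V=w(\sqrt k\,\sigma_1)+\tfrac k2\sigma_2^2 .
\]
Since $\ell^2k_1/N=\delta$, part (i) shows that $\mu_{U_0}$ has Poincar\'e constant $c\delta$ and that
$\norm{\nabla^2U_0}\le C(\delta+\ell|\nabla U_0|)$. If $|\sigma|\le2$, then $(\ell z,\ell s)$ lies in the set
$\Omega$ of $U_1$. By \eqref{e:window} for $U_1$ and the identity $\sqrt{k_1}(\ell|z|-1)=\sqrt k\,\sigma_1$, the
density of $\sigma$ there is a multiple of $e^{-V}$. So this is a base. Let $U$ be given by \eqref{e:Utrap}.

On $\{|\sigma|\le2\}$, \eqref{e:W} gives $|\nabla U_0|\ge\ell k_1/4=k/(4\ell)$. As $|\nabla H|\le Ck$ and $\ell$ is
small, there $|\nabla U|\ge\frac12|\nabla U_0|\ge k/(8\ell)$. Hence
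\[
 \norm{\nabla^2U}\le C(\delta+\ell|\nabla U_0|)+Ck\le C(\delta+\ell|\nabla U|).
\]
Elsewhere $H=0$ and the final bound is immediate. So (b$'$) holds.

On $\Omega$ we have $|\nabla_IU|^2=W'(r)^2+\delta^2|y'|^2\le Ck^2+\delta^2|y'|^2$. The mean of the last term is at most
$\delta d$, and $\delta d\le Ck$ because $N\asymp dM^2/m\ge d$. Lemma \ref{l:rate} applies to $F_1$ with
$\beta=C(\gamma+k/\sqrt d)$, and \eqref{e:ZZ} follows again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bulk}]
Take $k=\lceil C_1\log N\rceil$, the matrix \eqref{e:blocks} and the potential \eqref{e:Uwell}. Then
$|\nabla U|\le Ckr+\delta|y|$ and $\mathbb E\,\delta^2|y|^2\le\delta d$. The hypothesis on $d$ gives $k^2/d\le C\delta$.
So \eqref{e:norms} holds for $F=F_1$ with $\beta=C(\gamma+\sqrt\delta)$. Both \eqref{e:norms} and \eqref{e:flux}
are valid for $\gamma\ge0$ and for either velocity law. By stationarity,
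\[
 \mathbb P\bigl(\one_A(X_t)\ne\one_A(X_0)\bigr)\le6\norm{F-\one_A}^2+6\ip F{F-P_tF}
 \le\frac CN\bigl(1+(\gamma+\sqrt\delta)t\bigr).
\]
Divide by $\mu_U(A)\ge\frac13$ and rescale.
\end{proof}

We finish by proving Lemma \ref{l:point}. The claims on $F_0$ hold because $F_0=\one_A$ for
$|\xi|\ge1$ and $\opL F_0=\sqrt k\,g'(\xi)\,p\cdot q/r$. For $F_1$, define
\[
 Y=\frac{|p|^2-k}{2\sqrt k},\qquad E=\bigl\{v:|Y|\ge|W(r)|/\sqrt k-1\bigr\}.
\]
Outside $E$ we have $|Z|>1$, and $Z$ has the sign of $r-1$. So $F_1=\one_A$ and $g'(Z)=0$ there. By
\eqref{e:W}, $|W|/\sqrt k\ge\frac3{16}\min\{|\xi|,\sqrt k\}$. The $p_j$ are independent and uniformly
sub-Gaussian with variance one. Bernstein's inequality
$\kappa(|Y|\ge s)\le2e^{-c\min\{s^2,s\sqrt k\}}$ therefore gives
\begin{equation}\label{e:E}
 \kappa(E)\le C\Theta^4
\end{equation}
if $c_1$ is small enough. Consequently $\norm{\gamma(\Pi_v-\id)F_1}_v\le C\gamma\Theta$. For RHMC we have
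$\sqrt k\,\opL_0Z=p\cdot\nabla W-p\cdot Q\nabla U=0$, which settles that case. The other two processes are
treated below.

\subsection{The zigzag process}
Put $u_i=\partial_iU(x)$ for $i\in I$. Flips outside $I$ do not change $F_1$. In this subsection all
$L^s$ norms are with respect to $\kappa$. We use only that the $v_i$ are independent, symmetric and
uniformly sub-Gaussian, with variance one.

\begin{proof}[Proof of Lemma \ref{l:point} for the zigzag process]
It suffices to show that $\norm{\opL_0F_1}_v\le C\Theta|u|/\sqrt{nk}$. For $i\in I_j$, a flip changes $Z$ by
\[
 \Delta_i:=\B_iZ-Z=-\frac2{n\sqrt k}\,v_i\sum_{l\in I_j\setminus\{i\}}v_l,\qquad
 \norm{\Delta_i}_{L^{12}}\le\frac C{\sqrt{nk}} .
\]
Set $\zeta_i=u_i-2v_i(u_iv_i)_+$. By symmetry $\int2v_i(u_iv_i)_+\ud\kappa=u_i$, so $\zeta_i$ is centered.
This is the cancellation between the flips and the force. Since
$p\cdot\nabla W=n^{-1}\sum_j\sum_{i,l\in I_j}u_iv_l$, we find $\opL_0Z=(n\sqrt k)^{-1}\sum_jS_j$, where
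\[
 S_j=\sum_{i\in I_j}u_iv_i+\sum_{\substack{i,l\in I_j\\i\ne l}}\zeta_iv_l
 =\Bigl(\sum_{i\in I_j}\zeta_i\Bigr)\Bigl(\sum_{l\in I_j}v_l\Bigr)+\sum_{i\in I_j}(u_i-\zeta_i)v_i .
\]
For independent centered variables $T_i$ and $s\ge2$, the Marcinkiewicz--Zygmund inequality gives
$\norm{\sum T_i}_{L^s}\le C_s(\sum\norm{T_i}_{L^s}^2)^{1/2}$. Apply it with $s=8$ to the two factors in the
second expression, and use the triangle inequality for the last sum. This yields
\[
 \norm{S_j}_{L^4}\le C\sqrt n\Bigl(\sum_{i\in I_j}u_i^2\Bigr)^{1/2}.
\]
The $S_j$ are independent, and the first expression shows that they are centered. A second
application gives
\begin{equation}\label{e:drift}
 \norm{\opL_0Z}_{L^4}\le\frac{C|u|}{\sqrt{nk}} .
\end{equation}

If neither $v$ nor its $i$-th flip lies in $E$, then $\B_iF_1=F_1$ and $g'(Z)=0$. Taylor's formula
therefore gives
\[
 |\opL_0F_1|\le C\one_E|\opL_0Z|+C\sum_{i\in I}|u_iv_i|\,\Delta_i^2\,(\one_E+\B_i\one_E).
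\]
Flips preserve $\kappa$, so both indicators have $L^4$ norm at most $C\Theta$ by \eqref{e:E}. H\"older's
inequality and \eqref{e:drift} now give
\[
 \norm{\opL_0F_1}_v\le C\Theta\Bigl(\frac{|u|}{\sqrt{nk}}+\frac1{nk}\sum_{i\in I}|u_i|\Bigr)
 \le\frac{C\Theta|u|}{\sqrt{nk}} .\qedhere
\]
\end{proof}

\subsection{Bouncy particle sampler}
Here the conserved quantity $b$ determines the radius to within order $1/k$, whereas the energy
determines it only to within order $1/\sqrt k$. This accounts for the extra dimension factor
in \eqref{e:LW}.

\begin{proof}[Proof of Lemma \ref{l:point} for the bouncy particle sampler]
Free flight preserves $q\wedge p$ and $|v|$. A bounce preserves $|v|$ and changes $p$ by a multiple of
$Q\nabla U=\nabla W$, which is parallel to $q$. So $\opL_0F_2=0$, and
\[
 \opL F_2=\gamma(\Pi_v-\id)(F_2-F_0).
\]
Write $b=r\vartheta$. Then $\vartheta=|p^\perp|/|v|\le1$, where $p^\perp$ is the component of $p$ orthogonal to
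$q$. If $d=k+1$, then $\vartheta^2$ has the law $\mathrm{Beta}(\frac{k-1}2,1)$. If $d=k$, it is stochastically
larger. In both cases
\[
 \kappa(\vartheta\le s)\le s^{k-1}\quad(0\le s\le1),\qquad\text{and hence}\qquad
 \norm{1-\vartheta}_{L^4(\kappa)}\le\frac Ck .
\]
Let $E'$ be the event that $F_0$, $F_2$ and $\one_A$ are not all equal. It is empty when $\xi\le-1$. When
$\xi\ge2$ it forces $r\vartheta<1+k^{-1/2}$, so
\[
 \kappa(E')\le\Bigl(1+\frac\xi{4\sqrt k}\Bigr)^{-(k-1)}\le e^{-c\min\{\xi^2,k\}} .
\]
Thus $\kappa(E')\le C\Theta^4$ for all $\xi$, if $c_1$ is small enough. Finally,
$|F_2-F_0|\le C\sqrt k\,r(1-\vartheta)\one_{E'}$. H\"older's inequality gives
$\norm{F_2-F_0}_v\le Ck^{-1/2}r\Theta$, as required.
\end{proof}

\end{document}
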